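# Start-Up Transient Analysis of the Diffusion RLS Algorithm for Long Filters and Independent Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weakly regularized RLS filter of length $L$ makes large errors around iteration $L$ and has recovered from them by iteration $2L$. We ask whether the diffusion RLS (DRLS) algorithm also recovers, and show that it does not. We assume independent Gaussian regressors with well-conditioned covariances and bounded scalar power variations, nonvanishing noise, a memory at least of order $L$, and a fixed primitive combination matrix whose Perron entries are at most $1/2$. For large $L$ and an initialization parameter $\delta$ between a positive constant and $L$, we determine the mean-square deviation of the exact algorithm over the first $O(L)$ iterations, up to constant factors. At iteration $2L$ it grows logarithmically in $L/\delta$ if the combination matrix is doubly stochastic and the covariances are proportional. Otherwise it is governed by a power of $L/\delta$ with an explicit exponent.

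## I. Introduction

Diffusion strategies let the nodes of a network estimate a common vector from streaming data by alternating local updates with neighborhood averaging [2]. The main reason to use RLS for the local update is its fast start. It is therefore natural to ask whether the fast start survives the averaging.

A DRLS algorithm was introduced and analyzed at steady state in [3], and the adapt-then-combine form studied here is used in [4]. Gao, Chen and Richard [1] derived a transient model for it. Following [5], they replace the sample correlation matrices by their expectations. Liu and Li [6] constructed deterministic regressors for which DRLS diverges although every local RLS filter converges. Stability has been proved for a variant in which the nodes also exchange matrices [7]. For a single filter, Moustakides [8] showed that a small initial correlation matrix is preferable unless the signal-to-noise ratio is low. The least-squares error peaks when the sample size is close to the dimension [9]. The same peak appears in batch distributed methods whose local problems are nearly square [10], [11].

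In the streaming setting, every node passes through a square problem at time $n=L$. A single RLS filter is not harmed afterwards, because it always returns the current regularized least-squares solution. The model of [1] predicts a similar recovery for the network. This letter shows that the exact algorithm behaves differently. Under assumptions A1–A3 below (independent Gaussian regressors, long memory, and no node with more than half of the Perron weight), its mean-square deviation (MSD) satisfies

$$\mathrm{MSD}_{2L}\asymp 1+\int_1^{\sqrt{L/\delta}}u^{\theta-1}\,du ,$$

where $\theta\ge0$ is the sum of the Perron eigenvalues of two explicit $K\times K$ matrices. For two equally weighted nodes with AR(1) covariances of correlation $0.8$ and $-0.8$, the MSD is of order $(L/\delta)^{16/9}$, although it is bounded when the nodes do not cooperate. We obtain the order of the whole start-up curve, and we know of no earlier result of this kind for DRLS.

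The proof uses the network centroid of [12], the leave-one-out identity of [13], and the method of characteristics for resolvents (see [14]). It leads to a Volterra equation, as happens for stochastic gradient descent in [15]. The step specific to DRLS is a family of weighted error energies whose recursion closes near $n=L$.

## II. Preliminaries and DRLS Algorithm

### A. Network data model

Each of $K\ge2$ nodes observes

$$d_{k,n}=x_{k,n}^\top w^\star+z_{k,n},\qquad n\ge1, \tag{1}$$

where $w^\star\in\mathbb R^L$ and $z_{k,n}\sim\mathcal N(0,\sigma_{z,k}^2)$. The regressors are

$$x_{k,n}=\sigma_{x,k}(n)\,R_k^{1/2}\xi_{k,n},\qquad \xi_{k,n}\sim\mathcal N(0,I_L). \tag{2}$$

The amplitudes $\sigma_{x,k}(n)>0$ are deterministic, and periodic amplitudes give cyclostationary colored inputs. In [1] the amplitude may also vary along the delay line. The two models agree when it is constant during the start-up.

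### B. Diffusion RLS recursions

Starting from $\Phi_{k,0}=\delta I$ and $w_{k,0}=0$, node $k$ computes

$$\begin{aligned}
\Phi_{k,n}&=\lambda\Phi_{k,n-1}+x_{k,n}x_{k,n}^\top,\\
\psi_{k,n}&=w_{k,n-1}+\Phi_{k,n}^{-1}x_{k,n}\,(d_{k,n}-x_{k,n}^\top w_{k,n-1}),\\
w_{k,n}&=\textstyle\sum_\ell a_{\ell k}\,\psi_{\ell,n}.
\end{aligned} \tag{3}$$

Here $0<\lambda\le1$ and $A=[a_{\ell k}]$ is left-stochastic. We write $\tilde w_{k,n}=w_{k,n}-w^\star$ and $\mathrm{MSD}_n=K^{-1}\sum_k\mathbb E\|\tilde w_{k,n}\|^2$.

## III. Start-Up Performance Analysis

Fix $\kappa\ge2$. We study the times $n\le\kappa L$ under three assumptions.

**A1.** All the variables $\xi_{k,n}$ and $z_{k,n}$ are independent.

**A2.** The eigenvalues of $R_k$ and the numbers $\sigma_{x,k}^2(n)$, $\sigma_{z,k}^2$ and $\lambda^L$ lie in $[1/\kappa,\kappa]$. Moreover, $\|w^\star\|=1$ and $1/\kappa\le\delta\le L$.

**A3.** The matrix $A$ is primitive and does not depend on $L$. Its Perron vector $p$, defined by $Ap=p$ and $\mathbf 1^\top p=1$, satisfies $p_k\le1/2$ for all $k$.

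The bound on $p_k$ holds for every doubly stochastic matrix. It also holds for uniform averaging over the neighborhoods $\mathcal N_k\ni k$ of a connected undirected graph, where $p_k$ is proportional to $|\mathcal N_k|$.

Constants, including those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\kappa$ and $A$, and $L$ is assumed large. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $L$. Conditional expectation given the data up to time $n$ is denoted by $\mathbb E_n$.

### A. Growth and decay exponents

For a matrix $F$ with positive off-diagonal entries, let $\mathrm{pf}(F)$ be its Perron eigenvalue, that is, its largest real eigenvalue. Define

$$h_{k\ell}=L^{-1}\operatorname{tr}(R_kR_\ell^{-1}),\qquad B=[\,p_k^2h_{k\ell}\,]_{k,\ell=1}^K, \tag{4}$$

$$\alpha=\mathrm{pf}(B),\qquad \beta=-\mathrm{pf}\big(B-2\operatorname{diag}(p)\big),\qquad \theta=\alpha-\beta . \tag{5}$$

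The exponent $\alpha$ will govern the growth of the error before time $L$, and $\beta$ its decay afterwards. Put

$$\omega=\sqrt{\delta L},\qquad m_n=|n-L|+\omega,\qquad
\Lambda_n=1+\mathbb 1_{\{n>L\}}\int_1^{m_n/\omega}u^{\theta-1}\,du . \tag{6}$$

Our goal is to prove that $\mathrm{MSD}_n\asymp(L/m_n)^\alpha\Lambda_n$. Note that $\sqrt L\lesssim m_n\le\kappa L$.

**Proposition 1** (Sign of the exponent). *We have $\beta\le1/K\le\alpha$. Moreover, $\theta=0$ if and only if $A$ is doubly stochastic and the matrices $R_k$ are proportional to one another.*

*Proof:* Let $r>0$ be a right Perron vector of $F$, and let $y\ge0$ be a unit vector. The arithmetic–geometric mean inequality gives

$$\mathrm{pf}(F)=\sum_{k,\ell}y_k^2F_{k\ell}\frac{r_\ell}{r_k}\ge\sum_kF_{kk}y_k^2+\sum_{k\ne\ell}\sqrt{F_{k\ell}F_{\ell k}}\,y_ky_\ell .$$

By the Cauchy–Schwarz inequality for the eigenvalues of $R_kR_\ell^{-1}$, we have $h_{k\ell}h_{\ell k}\ge1$, with equality exactly when $R_k$ and $R_\ell$ are proportional. Take $y=p/\|p\|$ for $B$, and $y=\mathbf 1/\sqrt K$ for $B-2\operatorname{diag}(p)$. This yields

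$$\alpha\ge\|p\|^2\ge\frac1K,\qquad
\beta\le\frac1K\Big(2-\sum_{k,\ell}p_kp_\ell\sqrt{h_{k\ell}h_{\ell k}}\Big)\le\frac1K . \tag{7}$$

Thus $\theta=0$ forces $p=\mathbf 1/K$ and proportional covariances. Conversely, in that case $B$ is similar to $\mathbf 1\mathbf 1^\top/K^2$, so $\alpha=\beta=1/K$. ∎

### B. Weight error recursion and moment bounds

We omit the node index when only one node is involved. Let $\gamma_j=\lambda^{-j}\sigma_x^2(j)\asymp1$ and

$$\Psi_n=\lambda^{-n}R^{-1/2}\Phi_nR^{-1/2}=\delta R^{-1}+\sum_{j\le n}\gamma_j\xi_j\xi_j^\top,\qquad W_n=\sum_{j\le n}\xi_j\xi_j^\top . \tag{8}$$

Then $\Psi_n\asymp W_n+\delta I$ in the semidefinite order. For $\zeta\ge0$, let $G_n(\zeta)=(\Psi_n+\zeta I)^{-1}$ and $S_n(\zeta)=\operatorname{tr}G_n(\zeta)$. In the step from $n$ to $n+1$, write $\xi=\xi_{n+1}$, $\gamma=\gamma_{n+1}$ and

$$g(\zeta)=\gamma\,G_{n+1}(\zeta)\xi=\frac{G_n(\zeta)\xi}{\gamma^{-1}+\xi^\top G_n(\zeta)\xi}. \tag{9}$$

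The adaptation increment $q_{k,n}=\psi_{k,n+1}-w_{k,n}$ is

$$q_{k,n}=R_k^{-1/2}g(0)\,e,\qquad e=\frac{z_{k,n+1}}{\sigma_{x,k}(n+1)}-\xi^\top R_k^{1/2}\tilde w_{k,n}. \tag{10}$$

Let $\nu_1\le\nu_2\le\cdots$ denote eigenvalues. We use three known bounds, valid for $u>1$ with absolute constants $c,C$:

- $\mathbb P\{\nu_i(W_L)>Cu^2i^2/L\}\le\exp(-cui)$ for $1\le i\le L$ [16, Thm. 1.6].
- $\mathbb P\{\nu_1(W_n)<(n-L)^2/(8u^2n)\}\le u^{-(n-L)}$ for $n\ge L+4$ [17, Prop. 10.4].
- $\mathbb P\{\|W_n\|^{1/2}>\sqrt n+\sqrt L+u\}\le2\exp(-cu^2)$ [18].

Call $n$ *regular* if, at every node, the $i_n=\lceil m_n/(2\kappa)\rceil$ smallest eigenvalues of $\Psi_n$ are within a factor $C_0$ of one another.

**Lemma 1** (Regular times). *For every $C_1$ there is a $C_0$ such that all $n\le L-\omega$ are regular, and every other $n\le\kappa L$ is irregular with probability at most $\exp(-C_1m_n)$.*

*Proof:* If $n\le L-\omega$, then $\dim\ker W_n\ge i_n$, so the eigenvalues in question are all of order $\delta$.

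Now let $n>L-\omega$. Apply the first two bounds with $u$ a large constant, and the third with $u$ a large multiple of $\sqrt L$. Put $i=i_n+(n-L)_+\asymp m_n$. If $i\le L$, interlacing gives $\nu_{i_n}(W_n)\le\nu_i(W_L)\lesssim m_n^2/L$. If $i>L$, then $m_n\asymp L$ and the norm bound gives the same estimate. Also, $\delta\le m_n^2/L$.

On the other side, $\nu_1(W_n)+\delta\gtrsim m_n^2/L$. This follows from $\delta=\omega^2/L$ if $n\le L+\omega$, and from the second bound otherwise. ∎

At a regular time, both $F=G_n(\zeta)$ and $F=G_n(0)G_n(\zeta)$ satisfy $\operatorname{tr}F\gtrsim m_n\|F\|$. For deterministic $U$ with $\|U\|\lesssim1$, the Hanson–Wright inequality [18] then gives, w.o.p. over $\xi$,

$$|\xi^\top FU\xi-\operatorname{tr}(FU)|\le L^{-1/5}\operatorname{tr}F. \tag{11}$$

By sign symmetry, $\mathbb E_n\{g(\zeta)\xi^\top\}$ is diagonal in an eigenbasis of $\Psi_n$. The denominator in (9) is bounded below, so the failure of (11) is negligible in expectations. Hence, at regular times,

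$$\mathbb E_n\{g(\zeta)\xi^\top\}=\frac{G_n(\zeta)}{\gamma^{-1}+S_n(\zeta)}\big(I+O(L^{-1/5})\big), \tag{12}$$

$$\mathbb E_n\{e^2g(0)^\top g(\zeta)\}=\frac{\mathbb E_n\{e^2\}\,\operatorname{tr}\{G_n(0)G_n(\zeta)\}}{(\gamma^{-1}+S_n(0))(\gamma^{-1}+S_n(\zeta))}\big(1+O(L^{-1/5})\big). \tag{13}$$

Since $\|g(0)\|^2\le\|G_n(0)\|/(\gamma^{-1}+\xi^\top G_n(0)\xi)$, we also have, for $1\le j\le8$,

$$\|\mathbb E_nq_{k,n}\|\lesssim\frac{\|\tilde w_{k,n}\|}{m_n},\qquad
\mathbb E_n\|q_{k,n}\|^j\lesssim\frac{(1+\|\tilde w_{k,n}\|)^j}{m_n^{j/2}}. \tag{14}$$

At every time, $\|g(0)\|\lesssim1$ because $\delta\ge1/\kappa$. So (14) always holds with $m_n$ replaced by $1$ and with constants independent of $C_0$.

Define the centroid $\bar w_n=\sum_kp_k\tilde w_{k,n}$, which obeys $\bar w_{n+1}=\bar w_n+\sum_kp_kq_{k,n}$. Put $\mu_n=\mathbb E\|\bar w_n\|^2$ and $D_n=\sum_kp_k\mathbb E\|\tilde w_{k,n}-\bar w_n\|^2$. Then $\mathrm{MSD}_n\asymp\mu_n+D_n$.

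**Lemma 2** (Moments and agreement). *We have $\mathbb E\|\tilde w_{k,n}\|^4\le L^C$ and $D_n\lesssim(1+\mu_n)/\omega$. Furthermore,*

$$1+\mu_{n+1}\le\Big(1+\frac C{m_n}\Big)(1+\mu_n),\qquad
\mu_{n+1}+\frac1\omega\ge\Big(1-\frac C{m_n}\Big)\Big(\mu_n+\frac1\omega\Big). \tag{15}$$

*Proof:* Let $Y_n=1+\sum_kp_k\|\tilde w_{k,n}\|^2$. Convexity and $Ap=p$ give $Y_{n+1}\le1+\sum_kp_k\|\tilde w_{k,n}+q_{k,n}\|^2$. Expanding and using (14), we get $\mathbb E_nY_{n+1}^4\le(1+C/m_n)Y_n^4$ at regular times. At other times $\mathbb E_nY_{n+1}^4\le C_2Y_n^4$, with $C_2\ge1$ independent of $C_0$.

Let $J$ count the irregular times before $n$. Since $\sum_j1/m_j\lesssim\log L$, we obtain $\mathbb E\{Y_n^4C_2^{-J}\}\le L^C$. If the last irregular time is $j$, then $J\le m_j+1$. We fix $C_0$ by taking $C_1=1+\log C_2$ in Lemma 1, so that $\mathbb E\,C_2^J\le2$. Cauchy–Schwarz now gives $\mathbb EY_n^2\le L^C$. In particular, complements of events that hold w.o.p. are negligible in all the second moments below.

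By primitivity, for some $\chi\in(0,1)$ the identity

$$\tilde w_{k,n}-\bar w_n=\sum_{j<n}\sum_\ell\big([A^{n-j}]_{\ell k}-p_\ell\big)q_{\ell,j}$$

and (14) give $D_n\lesssim\omega^{-1}\sum_{j<n}\chi^{n-j}\,\mathbb EY_j$. Also by (14),

$$|\mu_{n+1}-\mu_n|\lesssim\frac{\mathbb EY_n}{m_n},\qquad \mu_{n+1}\ge\mu_n-\frac{C(\mu_n+D_n)}{m_n}-L^{-3}.$$

Suppose that $\mathbb EY_{j+1}\ge\sqrt\chi\,\mathbb EY_j$ for all $j<n$. Then $D_n\lesssim\mathbb EY_n/\omega$. Since $\mathbb EY_n=1+\mu_n+D_n$, it follows that $\mathbb EY_{n+1}\ge1+\mu_{n+1}\ge(1-C/\omega)\mathbb EY_n$, which continues the induction. The bound on $D_n$ and (15) follow. ∎

This proof uses only upper bounds on $\|w^\star\|$ and on the noise variances.

### C. Gain statistics near $n=L$

For a given node, let $a_0=L^{-1}\sum_{j\le L}\gamma_j^{-1}$ and $b_0=L^{-1}\operatorname{tr}R^{-1}$. Define $s_t>0$ by

$$\frac{a_0L}{s_t}-b_0\delta s_t=t-L. \tag{16}$$

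The two terms $y_t^+=a_0L/s_t$ and $y_t^-=b_0\delta s_t$ are

$$y_t^\pm=\tfrac12\Big(\sqrt{(t-L)^2+4a_0b_0\omega^2}\pm(t-L)\Big)=\big(\pm(t-L)\big)_++O(\omega). \tag{17}$$

For integers $n\le t$, put

$$\zeta_{t,n}=\frac{t-n}{s_t},\qquad \Delta_{t,n}=y_t^++y_n^-,\qquad \eta_n=\Big(\frac{m_n}L\Big)^{1/(4K)}. \tag{18}$$

The function $y_t^+$ is increasing and 1-Lipschitz in $t$, while $y_n^++y_n^-\asymp m_n$ and $\Delta_{t,n}\ge t-n$. These facts, and the difference of (16) at $t$ and at $n$, give

$$\Delta_{t,n}\asymp m_n+t-n,\qquad \frac1{s_t}\lesssim\frac{\Delta_{t,n}}L,\qquad 1-\frac{s_t}{s_n}=\frac{t-n}{\Delta_{t,n}}. \tag{19}$$

**Lemma 3** (Gain statistics). *Write $\Delta=\Delta_{t,n}$ and $\Gamma=G_n(\zeta_{t,n})/s_t$. If $\Delta/L$ is below a small constant, then w.o.p.*

$$S_n(\zeta_{t,n})=s_t\big(1+O(\Delta/L+L^{-1/5})\big),\qquad\|\Gamma\|\lesssim1/\Delta. \tag{20}$$

*If also $n<t$, then w.o.p.*

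$$\mathbb E_n\{g(\zeta_{t,n+1})\xi^\top\}=\Gamma\big(I+O(\eta_n+\Delta/L)\big), \tag{21}$$

$$\mathbb E_n\{e^2g(0)^\top g(\zeta_{t,n+1})\}=\frac{\mathbb E_n\{e^2\}}{\Delta}\big(1+O(\eta_n+\Delta/L)\big). \tag{22}$$

*Proof:* Write $\zeta=\zeta_{t,n}$, $G=G_n(\zeta)$, $S=\operatorname{tr}G$ and $\epsilon=\Delta/L+L^{-1/5}$. Let $G^{(j)}$ be $G$ with sample $j$ removed. For $U\in\{I,R^{-1}\}$, the matrix inversion lemma gives

$$\operatorname{tr}U=\operatorname{tr}\{U(\delta R^{-1}+\zeta I)G\}+\sum_{j\le n}\frac{\xi_j^\top G^{(j)}U\xi_j}{\gamma_j^{-1}+\xi_j^\top G^{(j)}\xi_j}. \tag{23}$$

Lemma 1 applies to the remaining $n-1$ samples. The positive semidefinite rank-one matrix $G^{(j)}-G$ therefore has trace at most $\|G^{(j)}\|\lesssim\operatorname{tr}G^{(j)}/m_n$. By (11), w.o.p. $\xi_j^\top G^{(j)}U\xi_j=\operatorname{tr}(GU)+O(L^{-1/5}S)$ for all $j$.

For $U=I$, (23) reads

$$n-L=\sum_{j\le n}\frac1{1+\gamma_j\xi_j^\top G^{(j)}\xi_j}-\zeta S-\delta\operatorname{tr}(GR^{-1}). \tag{24}$$

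If $S\le1$, the sum is of order $L$ and all other terms are $O(\Delta)$, which is impossible. Hence (24) has the form $n-L=c_1/S-c_2S$ with $c_1\asymp a_0L$ and $c_2\asymp\zeta+b_0\delta$. The number $s_t$ solves the same equation with $c_1=a_0L$ and $c_2=\zeta+b_0\delta$. Implicit differentiation shows that the logarithm of the positive root is 1-Lipschitz in each of $\log c_1$ and $\log c_2$. Thus $S\asymp s_t$, so that $1/S\lesssim\Delta/L$ and $(\zeta+\delta)S\lesssim\Delta$.

Now (23) with $U=R^{-1}$ gives $\operatorname{tr}(GR^{-1})=b_0S(1+O(\epsilon))$. The sum in (24) equals $(a_0L/S)(1+O(\epsilon))$. A second use of the Lipschitz property proves the first part of (20). The second part holds because $\|\Gamma\|\lesssim1/m_n$ by regularity, and $\|\Gamma\|\le1/(t-n)$.

Since $G_n(\zeta_{t,n+1})=G(I-\Gamma)^{-1}$, replacing $\zeta_{t,n+1}$ by $\zeta$ costs a relative error $O(1/m_n)$. So (21) follows from (12). By (13), it remains to estimate

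$$\frac{\operatorname{tr}\{G_n(0)G\}}{S_n(0)\,S}=\frac{1-S/S_n(0)}{\zeta S}=\frac1\Delta\Big(1+O\Big(\frac{\epsilon\Delta}{t-n}\Big)\Big).$$

Here we used the resolvent identity, (19), and (20) for the pairs $(t,n)$ and $(n,n)$. As $m_n/L+L^{-1/5}\lesssim\eta_n^2$, this proves (22) when $t-n\ge\eta_nm_n$.

For smaller $t-n$, compare with $t'=n+\lceil\eta_nm_n\rceil$. We have $\zeta\le\zeta_{t',n}$, and (20) gives $\zeta_{t',n}\|G_n(\zeta_{t',n})\|\lesssim\eta_n$. Passing from $t$ to $t'$ thus changes both $G$ and $\Delta$ by a relative amount $O(\eta_n)$. ∎

### D. Mean-square weight error recursion

Let $c_\star>0$ be a small number, to be fixed in the proof of Theorem 1. Until then, constants do not depend on it. Put $N=\lfloor c_\star L\rfloor$ and $n_0=L-N$. We suppose that $\omega\le N$ and consider the times $|n-L|\le N$. The target profile is

$$\Theta_n=(2N/m_n)^\alpha\Lambda_n\ge1.$$

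The function $X\mapsto X^{-\theta}\big(1+\int_1^Xu^{\theta-1}du\big)$ on $[1,\infty)$ is nondecreasing if $\theta\le1$, and takes values in $[1/\theta,1]$ otherwise. Therefore, for $j\le n$,

$$\Theta_j\lesssim\Theta_n\Big(\frac{m_n}{m_j}\Big)^{\alpha}\ \text{ if } m_j\ge m_n,\qquad
\Theta_j\lesssim\Theta_n\Big(\frac{m_n}{m_j}\Big)^{\beta}\ \text{ if } m_j\le m_n. \tag{25}$$

Summing these bounds, with $\beta\le1/K\le\alpha$ and $K\ge2$, gives

$$\sum_{n_0\le j\le n}\frac{\Theta_j}{m_j+r}\lesssim\Theta_n\Big(\frac{m_n}r\Big)^{1/K}\qquad(r\ge m_n). \tag{26}$$

We split the centroid into the contributions of the nodes:

$$v_{k,n}=p_kR_k^{1/2}\sum_{n_0\le j<n}q_{k,j},\qquad \bar w_n=\bar w_{n_0}+\sum_kR_k^{-1/2}v_{k,n}. \tag{27}$$

Let $V(n)\in\mathbb R^K$ have entries $V_k(n)=\mathbb E\|v_{k,n}\|^2$, and let $|\cdot|$ be the $\ell_1$ norm. Define

$$Q=\max_{|n-L|\le N}\frac{1+\mu_{n_0}+|V(n)|}{\Theta_n},\qquad \phi_n=\sqrt{\mu_{n_0}Q\Theta_n}+\eta_nQ\Theta_n .$$

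By Lemma 2, $Q$ is finite, $\mathbb Ee^2\lesssim Q\Theta_n$, and $D_n\lesssim\eta_n^2Q\Theta_n$.

For each node $k$ and time $t$, we also introduce an auxiliary Markov chain that runs backward from $T_t=t$. Given $T_{j+1}=\tau$, it sets $T_j=j$ with probability $(1-2p_k)/(\tau-j)$, and $T_j=\tau$ otherwise. This is where $p_k\le1/2$ is needed. Put

$$\mathcal K_k(t,n)=\mathbb E\{1/\Delta_{T_{n+1},n}\},\qquad n<t.$$

**Lemma 4** (Volterra equation). *Let $f_k(n)=p_k^2\sigma_{z,k}^2/\sigma_{x,k}^2(n+1)$. Then*

$$\mathbb E\{\tilde w_{k,n}^\top R_k\tilde w_{k,n}\}=\sum_\ell h_{k\ell}V_\ell(n)+O(\phi_n), \tag{28}$$

$$V_k(t)=\sum_{n_0\le n<t}\mathcal K_k(t,n)\big([BV(n)]_k+f_k(n)+O(\phi_n)\big)+O(\phi_t). \tag{29}$$

*Proof:* **Step 1: weighted energies.** Fix $k$. Let $M_n(\zeta)=\Psi_nG_n(\zeta)=I-\zeta G_n(\zeta)$, and for $n\le t\le L+\lceil\sqrt{2NL}\rceil$ define

$$\mathcal E_t(n)=\mathbb E\{v_{k,n}^\top M_n(\zeta_{t,n})v_{k,n}\}.$$

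Thus $\mathcal E_t(n_0)=0$ and $\mathcal E_n(n)=V_k(n)$. Lemma 3 applies throughout this range when $c_\star$ is small.

For $n<t$, write $v=v_{k,n}$ and $\zeta=\zeta_{t,n+1}$. We have $v_{k,n+1}=v+p_ke\,g(0)$ and $M_{n+1}(\zeta)g(0)=g(\zeta)$. The resolvent identity and the matrix inversion lemma then give the exact relation

$$\begin{aligned}
&v_{k,n+1}^\top M_{n+1}(\zeta)v_{k,n+1}-v^\top M_n(\zeta_{t,n})v\\
&\quad=v^\top\Gamma\Psi_nG_n(\zeta)v+\zeta\,v^\top g(\zeta)\xi^\top G_n(\zeta)v+2p_ke\,v^\top g(\zeta)+p_k^2e^2g(0)^\top g(\zeta).
\end{aligned}$$

Take expectations and use Lemma 3. The first two terms add up to $v^\top\Gamma v$, apart from the error in (21). Hence

$$\begin{aligned}
\mathcal E_t(n+1)-\mathcal E_t(n)={}&(1-2p_k)\,\mathbb E\{v^\top\Gamma v\}-2p_k\,\mathbb E\{v^\top\Gamma(R_k^{1/2}\tilde w_{k,n}-v)\}\\
&+\frac{p_k^2\,\mathbb Ee^2+O(\eta_nQ\Theta_n)}{\Delta_{t,n}}+O\Big(\frac{Q\Theta_n}L\Big).
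\end{aligned} \tag{30}$$

In particular, this increment is $O(Q\Theta_n/\Delta_{t,n})$.

**Step 2: the nodes err in nearly orthogonal subspaces.** Fix $n$ and take $\hat t=L+\lceil\sqrt{m_nL}\rceil$. Then $\hat t-n\asymp\sqrt{m_nL}$, $s_{\hat t}\asymp\sqrt{L/m_n}$, and $\hat\zeta=\zeta_{\hat t,n}\asymp m_n$. Summing the increments (30) and using (26) with $r=\sqrt{m_nL}$ gives $\mathcal E_{\hat t}(n)\lesssim\eta_n^2Q\Theta_n$.

Let $\Pi_k$ project onto the eigenvectors of $W_{k,n}$ with eigenvalue at most $m_n$. Since $\Psi_n\succeq cW_n$ and inversion reverses the semidefinite order,

$$M_n(\hat\zeta)\succeq cW_n(cW_n+\hat\zeta I)^{-1}\succeq c'(I-\Pi_k).$$

For every $t$ in our range, the matrix $\Delta_{t,n}\Gamma$ is bounded w.o.p. and commutes with $M_n(\hat\zeta)$. Consequently, both $u=v_{k,n}$ and $u=\Delta_{t,n}\Gamma v_{k,n}$ satisfy

$$\mathbb E\|u\|^2\lesssim Q\Theta_n,\qquad\mathbb E\|(I-\Pi_k)u\|^2\lesssim\eta_n^2Q\Theta_n. \tag{31}$$

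Each eigenvalue of $W_n$ in $[0,m_n]$ contributes at least $c/m_n$ to $S_n(\hat\zeta)$. By (20), w.o.p. the rank of $\Pi_k$ is therefore at most $r=C\sqrt{m_nL}$. Given the spectra of the $W_{k,n}$, the ranges of the $\Pi_k$ are independent, uniformly distributed subspaces. Apply concentration on the sphere [18] to all pairs of points from $1/4$-nets of their unit spheres, each net having at most $9^r$ points. For deterministic $U$ with $\|U\|\lesssim1$ and for $k\ne\ell$, this gives w.o.p.

$$\|\Pi_kU\Pi_\ell\|+\big\|\Pi_k\big(U-L^{-1}\operatorname{tr}(U)I\big)\Pi_k\big\|\lesssim\sqrt{r/L}\lesssim\eta_n. \tag{32}$$

We need the second term only for symmetric $U$.

Now write $\tilde w_{k,n}=\bar w_{n_0}+\sum_\ell R_\ell^{-1/2}v_{\ell,n}+(\tilde w_{k,n}-\bar w_n)$ and expand $\mathbb E\{\tilde w_{k,n}^\top R_k\tilde w_{k,n}\}$. Terms containing the first or last summand are $O(\phi_n)$ by Cauchy–Schwarz. By (31) and (32), terms involving two different nodes are $O(\eta_nQ\Theta_n)$, and the diagonal term of node $\ell$ is $h_{k\ell}V_\ell(n)+O(\eta_nQ\Theta_n)$. This proves (28). The same expansion shows that the second term on the right of (30) is $O(\phi_n/\Delta_{t,n})$, because the summand $\ell=k$ cancels against $v$.

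**Step 3: closing the recursion.** By definition, $(t-n)\Gamma=I-M_n(\zeta_{t,n})$. So (30) becomes

$$\begin{aligned}
\mathcal E_t(n+1)={}&\Big(1-\frac{1-2p_k}{t-n}\Big)\mathcal E_t(n)+\frac{1-2p_k}{t-n}\,\mathcal E_n(n)\\
&+\frac{[BV(n)]_k+f_k(n)+O(\phi_n)}{\Delta_{t,n}}+O\Big(\frac{Q\Theta_n}L\Big).
\end{aligned} \tag{33}$$

The first two coefficients are the transition probabilities of the chain. Iterating backward from $\mathcal E_t(t)=V_k(t)$ gives (29). The last error terms sum to $O(\eta_tQ\Theta_t)$, by (26) with $r=L$. ∎

### E. The learning curve

Let $\mathcal K$ be the operator $(\mathcal Kf)_k(t)=\sum_{n_0\le n<t}\mathcal K_k(t,n)f_k(n)$. The solution of $X=\mathcal K(BX+f)$ is $X=\mathcal Lf$, where $\mathcal L=\sum_{i\ge0}(\mathcal KB)^i\mathcal K$ is a finite sum of nonnegative operators.

**Lemma 5** (Response of the Volterra equation). *For every nonnegative scalar sequence $F$,*

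$$|\mathcal L(F\mathbf 1)(t)|\lesssim\Theta_t\sum_{|n-L|\le N}\frac{F(n)}{m_n\Theta_n}.$$

*Moreover, $|\mathcal L\mathbf 1(t)|\gtrsim\Theta_t$ for $|t-L|\le N/2$.*

*Proof:* For real $b<j$, the transition rule gives

$$\mathbb E\Big\{\frac{j-b}{T_j-b}\,\Big|\,T_{j+1}\Big\}=\Big(1-\frac{2p_k}{j+1-b}\Big)\frac{j+1-b}{T_{j+1}-b}.$$

Taking $b=n-m_n$ and iterating, we obtain

$$\mathbb E\,\frac1{m_n+T_{n+1}-n}=\frac1{m_n+1}\prod_{i=2}^{t-n}\Big(1-\frac{2p_k}{m_n+i}\Big). \tag{34}$$

Together with (19), this yields

$$\mathcal K_k(t,n)\asymp m_n^{2p_k-1}(m_n+t-n)^{-2p_k}. \tag{35}$$

Sharper estimates hold on each side of $L$. By (17), $\Delta_{\tau,n}=m_n+O(\omega)$ for $n<\tau\le L$, and $\Delta_{\tau,n}=m_\tau+O(\omega)$ for $L\le n<\tau$. Let $r_n=1+C\omega/m_n$. Then $\mathcal K_k(t,n)$ is within a factor $r_n$ of

$$\frac1{m_n}\quad\text{if }t\le L,\qquad\qquad\frac1{m_{n+1}}\prod_{j=n+2}^t\Big(1-\frac{2p_k}{m_j}\Big)\quad\text{if }n\ge L. \tag{36}$$

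Put $X=\mathcal L(F\mathbf 1)$, which is monotone in the kernel. For $t\le L$, it lies between the solutions of the two recursions

$$X(n+1)=X(n)+r_n^{\pm1}\big(BX(n)+F(n)\mathbf 1\big)/m_n .$$

Multiply by a left Perron vector of $B$, whose entries are $\asymp1$. The resulting scalar recursions have multipliers $1+\alpha/m_n+O(\omega/m_n^2)$. Since $\sum_n\omega/m_n^2\lesssim1$,

$$|X(t)|\asymp\sum_{n_0\le n<t}\frac{F(n)}{m_n}\Big(\frac{m_n}{m_t}\Big)^\alpha,\qquad t\le L. \tag{37}$$

Now let $t>L$. By (35), the times before $2L-t$ contribute to $X_k(t)$ an amount comparable to $X_k(2L-t)$. Call the remaining contribution $Z_k(t)$, with $Z(L)=0$. The remaining times before $L$ are the reflections $n^*=2L-1-n$ of the times $L\le n<t$, and (35) gives $\mathcal K_k(t,n^*)\asymp\mathcal K_k(t,n)$. Put

$$H(n)=F(n)+F(n^*)+|X(n^*)|+|X(2L-n)|.$$

By (36), $Z$ lies between the solutions of

$$Z(n+1)=Z(n)+\frac{-2\operatorname{diag}(p)Z(n)+r_n^{\pm1}\big(BZ(n)+C^{\pm1}H(n)\mathbf 1\big)}{m_{n+1}}.$$

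Multiplying by a left Perron vector of $B-2\operatorname{diag}(p)$ gives, as before,

$$|X(t)|\asymp|X(2L-t)|+\sum_{L\le n<t}\frac{H(n)}{m_n}\Big(\frac{m_n}{m_t}\Big)^\beta,\qquad t>L. \tag{38}$$

Comparison with the integral in (6) also gives

$$\sum_{L\le n<t}\frac{(2N/m_n)^\alpha}{m_n}\Big(\frac{m_n}{m_t}\Big)^\beta\asymp\Big(\frac{2N}{m_t}\Big)^\alpha(\Lambda_t-1). \tag{39}$$

For $t\le L$, the upper bound is (37). For $t>L$, use (38), bounding the $F$ terms by (25) and the $X$ terms by (37) and (39).

For the lower bound, take $F=1$. Then (37) gives $|X(t)|\gtrsim(N/m_t)^\alpha$ for $L-N/2\le t\le L$. Inserting this into (38) and using (39) covers $L<t\le L+N/2$. ∎

**Theorem 1** (Start-up learning curve). *Under A1–A3, for all sufficiently large $L$ and all $0\le n\le\kappa L$, algorithm (3) satisfies*

$$\mathrm{MSD}_n\asymp\Big(\frac L{|n-L|+\sqrt{\delta L}}\Big)^{\alpha}\Lambda_n, \tag{40}$$

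*with constants depending only on $\kappa$ and $A$. In particular,*

$$\mathrm{MSD}_{2L}\asymp
\begin{cases}
1+\log(L/\delta),&\theta=0,\\[2pt]
1+\dfrac{(L/\delta)^{\theta/2}-1}{\theta},&\theta>0.
\end{cases} \tag{41}$$

*Hence, within A2, $\mathrm{MSD}_{2L}$ stays bounded as $L\to\infty$ if and only if $\delta/L$ is bounded away from zero.*

*Proof:* Suppose first that $\omega\le N$. By (29) and nonnegativity,

$$|V(t)-\mathcal Lf(t)|\lesssim\phi_t+|\mathcal L(\phi\mathbf 1)(t)|.$$

We have $\sum_n\Theta_n^{-1/2}/m_n\lesssim1$. Both $\max_n\eta_n$ and $\sum_n\eta_n/m_n$ are $O(c_\star^{1/(4K)})$. Since $f_k(n)\asymp1$, Lemma 5 gives

$$|\mathcal Lf(t)|\lesssim\Theta_t,\qquad|V(t)-\mathcal Lf(t)|\lesssim\big(\sqrt{\mu_{n_0}Q}+c_\star^{1/(4K)}Q\big)\Theta_t. \tag{42}$$

Thus $Q\lesssim1+\mu_{n_0}+\sqrt{\mu_{n_0}Q}+c_\star^{1/(4K)}Q$. For small $c_\star$, this implies $Q\lesssim1+\mu_{n_0}$. It follows that $\mathrm{MSD}_t\lesssim(1+\mu_{n_0})\Theta_t$ for $|t-L|\le N$.

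For the lower bound, note that the errors are linear in $w^\star$ and the noise once the regressors are given. The part driven by the noise after time $n_0$ is orthogonal in mean square to the rest. Setting $w^\star$ and the earlier noise to zero can therefore only decrease the MSD. Lemmas 1–5 apply to this modified run, which has $\mu_{n_0}=0$ and hence $Q\lesssim1$. For small $c_\star$, Lemma 5, (42) and (28) give $\mathrm{MSD}_t\gtrsim\Theta_t$ for $|t-L|\le N/2$.

Now fix $c_\star$. The sum of $1/m_n$ over $|n-L|\ge\lfloor N/2\rfloor$ is bounded. Since $\mu_0=1$, Lemma 2 gives $\mathrm{MSD}_n\asymp\mu_n\asymp1$ for $n\le L-N/2$. This bounds $\mu_{n_0}$ and proves (40) up to time $L+\lfloor N/2\rfloor$. After that time, Lemma 2 shows that the MSD changes by at most a constant factor, as does the right side of (40).

If $\omega>N$, then $m_n\asymp L$ for all $n$, and Lemma 2 shows that both sides of (40) are of order one. Finally, (41) follows by evaluating $\Lambda_{2L}$. ∎

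## IV. Comparisons and Examples

We first compare (41) with the non-cooperative algorithm and with the averaged model.

**Proposition 2** (Benchmarks). *Under A1–A2, non-cooperative RLS has $\mathrm{MSD}_{2L}\lesssim1$. If A3 also holds and the nodes share one amplitude sequence, the transient model [1, Eq. (42)], started from $\mathbb E\Phi_{k,0}=\delta I$, likewise predicts $\mathrm{MSD}_{2L}\lesssim1$.*

*Proof:* Without cooperation, $\tilde w_n=\Phi_n^{-1}\big(-\lambda^n\delta w^\star+\sum_{j\le n}\lambda^{n-j}x_jz_j\big)$. Therefore

$$\mathbb E\|\tilde w_{2L}\|^2\le1+C\,\mathbb E\operatorname{tr}W_{2L}^{-1}=1+\frac{CL}{L-1}.$$

Each step of the model multiplies the error of node $k$ by $\lambda(\mathbb E\Phi_{k,n})^{-1}\mathbb E\Phi_{k,n-1}$, adds the uncorrelated noise $(\mathbb E\Phi_{k,n})^{-1}x_{k,n}z_{k,n}$, and combines. Put $b_n=\kappa\delta+\sum_{j\le n}\gamma_j$. The multiplier has norm at most $b_{n-1}/b_n$, and the noise has mean square $O(L/b_n^2)$. Combining does not increase the $p$-weighted mean-square error $\tau_n$ of the model. So $b_n^2\tau_n\le b_{n-1}^2\tau_{n-1}+CL$, which gives $\tau_{2L}\lesssim1$. ∎

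In this setting, with $\delta$ fixed, cooperation thus increases the MSD at time $2L$ by an unbounded factor, and the averaged model misses that factor. The following examples evaluate (41) analytically.

*Balanced network with a common covariance.* If $A$ is doubly stochastic and $R_k=R$, then $\alpha=\beta=1/K$. The learning curve peaks at order $(L/\delta)^{1/(2K)}$ and has order $1+\log(L/\delta)$ at time $2L$. The logarithm comes from (39), in which every dyadic distance from $n=L$ contributes equally.

*Unbalanced network with a common covariance.* Here $\alpha=\|p\|^2$, and $\beta$ is the root below $2\min_kp_k$ of $\sum_kp_k^2/(2p_k-\beta)=1$. For a 20-node star with uniform averaging, $p=(10,1,\dots,1)/29$. Then $\alpha\approx0.141$, $\beta\approx0.041$ and $\theta/2\approx0.05$. Growth this slow is compatible with the good fit reported in [1] for $L=32$ and a common input correlation.

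*Two nodes with different spectra.* Let $p=(1/2,1/2)$, $[R_1]_{ij}=\rho^{|i-j|}$ and $[R_2]_{ij}=(-\rho)^{|i-j|}$, with $0<\rho<1$ fixed. The inverses are tridiagonal, and

$$h_{12}=h_{21}=\frac{1+3\rho^2}{1-\rho^2}+O(1/L).$$

Since $\alpha=(1+h_{12})/4$ and $\beta=1-\alpha$, we obtain

$$\mathrm{MSD}_{2L}\asymp(L/\delta)^{\rho^2/(1-\rho^2)},$$

with constants that also depend on $\rho$. The exponent is $16/9$ for $\rho=0.8$, and it is unbounded as $\rho\to1$. When $\rho^2>1/3$, $\beta$ is negative and the order of the error keeps growing after time $L$.

## V. Conclusion

Under A1–A3, we determined the start-up learning curve of the exact DRLS algorithm up to constant factors. Errors made near iteration $L$ leave an excess at iteration $2L$ that is at least logarithmic in $L/\delta$ and can be a large power of it. The exponent depends only on the Perron vector and the normalized traces $h_{k\ell}$. Choosing $\delta$ of order $L$ keeps the whole start-up curve bounded. The proof does not cover shift-structured regressors, amplitude variations inside the delay line, or a node with more than half of the Perron weight.

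## References

[1] W. Gao, J. Chen, and C. Richard, "Transient theoretical analysis of diffusion RLS algorithm for cyclostationary colored inputs," arXiv:2101.04502, 2021.

[2] A. H. Sayed, "Adaptive networks," *Proc. IEEE*, vol. 102, no. 4, pp. 460–497, 2014.

[3] F. S. Cattivelli, C. G. Lopes, and A. H. Sayed, "Diffusion recursive least-squares for distributed estimation over adaptive networks," *IEEE Trans. Signal Process.*, vol. 56, no. 5, pp. 1865–1877, 2008.

[4] Y. Yu, H. Zhao, R. C. de Lamare, Y. Zakharov, and L. Lu, "Robust distributed diffusion recursive least squares algorithms with side information for adaptive networks," *IEEE Trans. Signal Process.*, vol. 67, no. 6, pp. 1566–1581, 2019.

[5] E. Eweda, N. J. Bershad, and J. C. M. Bermudez, "Stochastic analysis of the recursive least squares algorithm for cyclostationary colored inputs," *IEEE Trans. Signal Process.*, vol. 68, pp. 676–686, 2020.

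[6] Z. Liu and C. Li, "When adaptive diffusion algorithm converges to true parameter?" arXiv:1810.00294, 2018.

[7] D. Gan, S. Xie, Z. Liu, and J. Lü, "Stability of FFLS-based diffusion adaptive filter under a cooperative excitation condition," arXiv:2310.06287, 2023.

[8] G. V. Moustakides, "Study of the transient phase of the forgetting factor RLS," *IEEE Trans. Signal Process.*, vol. 45, no. 10, pp. 2468–2476, 1997.

[9] T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani, "Surprises in high-dimensional ridgeless least squares interpolation," *Ann. Statist.*, vol. 50, no. 2, pp. 949–986, 2022.

[10] E. Dobriban and Y. Sheng, "Distributed linear regression by averaging," arXiv:1810.00412, 2018.

[11] M. Hellkvist, A. Özçelikkale, and A. Ahlén, "Linear regression with distributed learning: A generalization error perspective," arXiv:2101.09001, 2021.

[12] J. Chen and A. H. Sayed, "On the learning behavior of adaptive networks, Part I: Transient analysis," arXiv:1312.7581, 2013.

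[13] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, no. 2, pp. 175–192, 1995.

[14] P. von Soosten and S. Warzel, "Random characteristics for Wigner matrices," *Electron. Commun. Probab.*, vol. 24, 2019.

[15] C. Paquette, K. Lee, F. Pedregosa, and E. Paquette, "SGD in the large: Average-case analysis, asymptotics, and stepsize criticality," in *Proc. Conf. Learning Theory*, 2021.

[16] F. Wei, "Upper bound for intermediate singular values of random matrices," arXiv:1606.03931, 2016.

[17] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, no. 2, pp. 217–288, 2011.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
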